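\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A short proof of the extreme variance theorem for balanced job cloning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master gives each of $n$ jobs to $r$ of its $c$ servers, with $k$ jobs on
every server, and hears back from a random set of servers. The size of this
set may have any distribution, but sets of equal size are equally likely.
Sarmasarkar and Pillai proved that, among such assignments, the number of
distinct jobs received has the least variance under proximally compact
assignments (a generalization of balanced incomplete block designs) and the
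largest under stretched compact (repetition) assignments, whenever these
exist. We give a short, self-contained proof of the full theorem. It counts
pairs of one lost job and one received job, sorted by the first server that
delivers the latter. Both extremes then follow from an inclusion of events,
and no probability has to be evaluated.
\end{abstract}

\section{Introduction}

When a master spreads a computation over many servers, some of them, the
stragglers, do not answer in time. The master cannot tell beforehand which
ones these will be, so it protects itself with redundancy. If results can be
split and combined, the redundancy can come from a code, as in gradient
coding \cite{tandon}. Otherwise the master can clone each job on several
servers, and it loses a job only when all of these straggle.

Suppose that the servers are interchangeable and every job has the same
number of clones. The placement of the clones then has no effect on the
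expected number of jobs received, but it does affect the variance.
Sarmasarkar and Pillai \cite{SP} described two kinds of placement that, when
they exist, have the least and the largest variance among those that load all
servers equally. In this paper we derive their theorem from one identity and
two elementary bounds on the partial sums of a non-increasing sequence.

\section{Our contributions}

We work with balanced assignments, in which each of $n$ jobs is on $r$
servers and each of $c$ servers has $k$ jobs. The law of the set of
responding servers is assumed to be invariant under relabelling the servers.
Let $d$ be the number of distinct jobs received.

a) We write the variance of $d$ as a constant minus a sum of partial sums of
one sequence $w_1,w_2,\ldots$ (Theorem~\ref{thm:identity}). The $w_t$ are
probabilities of nested events, so they are non-increasing.

b) We deduce that proximally compact and stretched compact assignments, if
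they exist, have the least and the largest variance respectively
(Theorems~\ref{thm:min}--\ref{thm:main}). This is the main theorem of
\cite{SP}, with no added hypothesis.

The proof in \cite{SP} counts the surplus copies that the master receives. It
evaluates their moments with generating functions, and finds a recursion for
the contribution of a pair of jobs by a bijection and inclusion--exclusion.
It then runs two inductions on coordinates in the kernel of a constraint
matrix, and passes to a random number of responders by the law of total
variance. Our proof needs none of these steps and uses no outside result.

\subsection{Roadmap}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:identity} proves
the identity and Section~\ref{sec:extreme} obtains the two extremes from it.
Section~\ref{sec:random} states the conclusion in the form given in \cite{SP}.

\section{Related work}

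The closest work is \cite{SP}, and we keep its overall plan: write the
variance as a sum over pairs of jobs, and use that the total overlap of these
pairs is fixed. The monotonicity of our weights is the counterpart of the
convexity that is computed in \cite[Lemma~2]{SP}. What we add is a choice of
the quantity to count for which this property holds by definition.

For independent failures, the same variance was studied earlier in
replicated storage. As reported by Liu and Zhou \cite{LZ}, Jean-Marie et al.\
\cite{JM} showed that the mean does not depend on the placement, and reduced
minimizing the variance to minimizing $\sum_m v_m p^{-m}$. Here $p$ is the
failure probability and $v_m$ counts the ordered pairs of files that share
$m$ servers. Bermond et al.\ \cite{BJMY} and Liu and Zhou \cite{LZ} used this
polynomial to find optimal placements. With the convexity of
$m\mapsto p^{-m}$, it also gives a quick route to the independent case of the
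theorem. That case does not yield the full theorem by averaging, because a
uniform set of exactly $x$ responders, $0<x<c$, is not a mixture of
independent, identically distributed failures.

Our tools are classical. Grouping the terms of a variance by overlap goes
back at least to Hoeffding \cite{hoeffding}. Reading the variance off
$\E[d(n-d)]$ is the usual way to prove the Bhatia--Davis inequality
\cite{BD}. Inequalities \eqref{eq:tangent} and \eqref{eq:chord} below are the
standard supporting line and chord bounds for a concave sequence. In
experimental design, proximally compact assignments are known as regular
graph designs \cite{JohnMitchell}.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $n\ge2$ and $k,r,c\ge1$. The jobs are $a_1,\ldots,a_n$ and the servers
are $s_1,\ldots,s_c$. An assignment $D$ gives each job $a_i$ to a set $R_i$
of servers.

\begin{definition}[\cite{SP}]
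$D$ is a \emph{balanced $(n,k,r,c)$ assignment} if every $R_i$ has size $r$
and every server lies in $R_i$ for exactly $k$ indices $i$.
\end{definition}

For an ordered pair $i\ne j$, let
\[
t_{ij}=|R_j\setminus R_i|=r-|R_i\cap R_j|
\]
be the number of servers that hold $a_j$ but not $a_i$. Thus
$0\le t_{ij}\le\min(r,c-r)$. Sums over $i\ne j$ run over ordered pairs.

\begin{example}
Table~\ref{tab} shows two balanced $(4,2,2,4)$ assignments. For each $i$, the
three numbers $t_{ij}$ are $1,1,2$ in the cyclic one and $0,2,2$ in the
repetition one.
\end{example}

\begin{table}[!h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $R_1$ & $R_2$ & $R_3$ & $R_4$\\ \hline
Cyclic & $s_1,s_2$ & $s_2,s_3$ & $s_3,s_4$ & $s_4,s_1$\\ \hline
Repetition & $s_1,s_2$ & $s_1,s_2$ & $s_3,s_4$ & $s_3,s_4$\\ \hline
\end{tabular}
\vspace{1ex}
\caption{Two balanced $(4,2,2,4)$ assignments}
\label{tab}
\end{table}

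A random set $\hat S$ of servers \emph{responds} and the other servers
\emph{straggle}. Job $a_i$ is \emph{received} if some server in $R_i$
responds, and is \emph{lost} otherwise. The number of received jobs is $d$.
We call the law of $\hat S$ \emph{symmetric} if it is invariant under all
permutations of the servers. In Sections~\ref{sec:identity}
and~\ref{sec:extreme}, the parameters $(n,k,r,c)$ and an arbitrary symmetric
law are fixed, and only $D$ varies.

\section{The Mean and the Variance}\label{sec:identity}

For $1\le t\le c-r$, define the weight
\[
w_t=\Pr[\,s_1\text{ responds and }s_2,\ldots,s_{r+t}\text{ straggle}\,],
\]
and let $w_t=0$ for $t>c-r$. Put
\begin{align*}
W(t)&=w_1+\cdots+w_t,\qquad W(0)=0,\\
\mu&=n\Pr[\,\text{at least one of }s_1,\ldots,s_r\text{ responds}\,].
\end{align*}
None of these numbers depends on $D$.

\begin{theorem}\label{thm:identity}
Under a symmetric law, every balanced $(n,k,r,c)$ assignment $D$ has
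$\E_D[d]=\mu$ and
\begin{equation}\label{eq:identity}
\Var_D(d)=\mu(n-\mu)-\sum_{i\ne j}W(t_{ij}).
\end{equation}
\end{theorem}

\begin{proof}
By symmetry each job is received with probability $\mu/n$. Hence
$\E_D[d]=\mu$ and
\[
\Var_D(d)=\mu(n-\mu)-\E_D[d(n-d)].
\]
The product $d(n-d)$ counts the pairs $(i,j)$ for which $a_i$ is lost and
$a_j$ is received. For a given pair, this means that all of $R_i$ straggles
and some server of $R_j\setminus R_i$ responds. List the $t_{ij}$ servers of
$R_j\setminus R_i$ in a fixed order, and split the event according to the
position $t$ of the first responder in the list. The $t$-th part says that
one specified server responds and $r+t-1$ specified servers straggle, so by
symmetry it has probability $w_t$. The pair therefore contributes
$W(t_{ij})$ to $\E_D[d(n-d)]$.
\end{proof}

\section{Results on extreme variance}\label{sec:extreme}

To compare the sums in \eqref{eq:identity}, we need one fact about the
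weights and one about the assignment.

\begin{lemma}\label{lem}
We have $w_1\ge w_2\ge\cdots$. For every balanced $(n,k,r,c)$ assignment,
$\sum_{i\ne j}t_{ij}=N$, where $N=nk(c-r)$.
\end{lemma}

\begin{proof}
The event defining $w_t$ shrinks as $t$ grows, and $w_t=0$ for $t>c-r$. For
fixed $i$, the sum of $t_{ij}$ over $j\ne i$ counts the clones on the $c-r$
servers outside $R_i$, and each of these servers holds $k$.
\end{proof}

\subsection{Minimal variance of $d$}

\begin{definition}[\cite{SP}]
A balanced assignment is \emph{proximally compact} if the overlaps
$|R_i\cap R_j|$, $i\ne j$, take one value or two consecutive values.
Equivalently, all $t_{ij}$ lie in $\{u,u+1\}$ for some integer $u\ge0$.
\end{definition}

Balanced incomplete block designs are examples, as is the cyclic assignment
in Table~\ref{tab}.

\begin{theorem}\label{thm:min}
Under a symmetric law, a proximally compact $(n,k,r,c)$ assignment, if there
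is one, minimizes $\Var_D(d)$ over all balanced $(n,k,r,c)$ assignments $D$.
\end{theorem}

\begin{proof}
Take the integer $u$ belonging to the proximally compact assignment. By
Lemma~\ref{lem}, going from $W(u)$ to $W(t)$ either adds terms that are at
most $w_{u+1}$ or removes terms that are at least $w_{u+1}$. So for every
integer $t\ge0$,
\begin{equation}\label{eq:tangent}
W(t)\le W(u)+(t-u)\,w_{u+1},
\end{equation}
with equality at $t=u$ and $t=u+1$. Summing over the pairs of any balanced
$D$ gives
\[
\sum_{i\ne j}W(t_{ij})\le n(n-1)\bigl(W(u)-u\,w_{u+1}\bigr)+Nw_{u+1}.
\]
The right side is the same for all $D$, and the proximally compact assignment
attains it. Now apply \eqref{eq:identity}.
\end{proof}

\subsection{Maximal variance of $d$}

\begin{definition}[\cite{SP}]
A balanced assignment is \emph{stretched compact} if every overlap
$|R_i\cap R_j|$ is $0$ or $r$. Equivalently, all $t_{ij}$ lie in $\{0,r\}$.
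\end{definition}

Any two of the sets $R_i$ are then equal or disjoint, so these are the
repetition assignments: the servers form groups of $r$, and the servers of a
group hold the same $k$ jobs.

\begin{theorem}\label{thm:max}
Under a symmetric law, a stretched compact $(n,k,r,c)$ assignment, if there
is one, maximizes $\Var_D(d)$ over all balanced $(n,k,r,c)$ assignments $D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, the first $t$ of the weights $w_1,\ldots,w_r$ are the $t$
largest, so they carry at least a fraction $t/r$ of the total. Thus for
$0\le t\le r$,
\begin{equation}\label{eq:chord}
W(t)\ge\frac tr\,W(r),
\end{equation}
with equality at $t=0$ and $t=r$. Summing over the pairs of any balanced $D$
gives
\[
\sum_{i\ne j}W(t_{ij})\ge\frac Nr\,W(r).
\]
The right side is the same for all $D$, and the stretched compact assignment
attains it. Now apply \eqref{eq:identity}.
\end{proof}

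\section{A fixed or random number of non-stragglers}\label{sec:random}

We never fixed the number $x=|\hat S|$ of responders, so the general
statement needs no further argument.

\begin{theorem}[{\cite[Theorem~5]{SP}}]\label{thm:main}
Let $x$ have any distribution on $\{0,\ldots,c\}$ and, given $x$, let
$\hat S$ be uniform among the sets of $x$ servers. Among balanced $(n,k,r,c)$
assignments, every proximally compact one minimizes the variance of $d$, and
every stretched compact one maximizes it.
\end{theorem}

\begin{proof}
The probability of a set depends only on its size, so the law of $\hat S$ is
symmetric. Theorems~\ref{thm:min} and~\ref{thm:max} apply.
\end{proof}

Taking $x$ constant gives \cite[Theorems~2 and~3]{SP}. The means in
\cite[Theorems~1 and~4]{SP} can be read from the definition of $\mu$. They
are $n\bigl(1-\binom{c-r}{x}/\binom cx\bigr)$ for constant $x$, and
$n(1-p^r)$ when the servers straggle independently with probability $p$.

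\begin{example}
Let $x=2$ in Table~\ref{tab}. Then $\mu=10/3$, $w_1=1/6$ and $w_2=0$. By
\eqref{eq:identity}, the cyclic assignment has variance $20/9-12/6=2/9$ and
the repetition assignment has variance $20/9-8/6=8/9$. This agrees with a
direct count. In the first case $d$ is $3$ or $4$ with probabilities $2/3$
and $1/3$. In the second it is $2$ or $4$ with probabilities $1/3$ and $2/3$.
\end{example}

\begin{remark}
The proof also rules out ties when $\Pr[2\le x\le c-2r+2]>0$. In that case
$c\ge2r$, and for $1\le t<r$ the difference $w_t-w_{t+1}$ is the probability
that two specified servers respond while $r+t-1\le2r-2$ specified others
straggle. This is positive, so $w_1>\cdots>w_r$. Since all $t_{ij}\le r$, we
may take $u\le r-1$. For $0\le t\le r$, \eqref{eq:tangent} and
\eqref{eq:chord} are then strict except at the stated values of $t$. Hence,
if a proximally compact assignment exists, every minimizer is proximally
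compact, and if a stretched compact assignment exists, every maximizer is
stretched compact.
\end{remark}

\section{Conclusion}

Under a symmetric law, the variance of a balanced assignment is a constant
minus the sum of exactly $N$ weights, with each ordered pair of jobs
supplying an initial segment of $w_1\ge\cdots\ge w_r$. Segments of nearly
equal length give the largest sum, and segments that are empty or full give
the smallest. This accounts for both halves of the theorem of Sarmasarkar and
Pillai. The summed forms of \eqref{eq:tangent}, for any integer $u\ge0$, and
of \eqref{eq:chord} still bound the variance when the compact assignments do
not exist. We do not determine the extremal assignments for those parameters.

\end{document}
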